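\documentclass[11pt,a4paper]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[numbers]{natbib}
\usepackage[page]{appendix}
\usepackage[hmargin=3cm,vmargin={3cm,3.5cm}]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Definition}{Definition}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}

\title{Input-output consistency requires balance in a perfect integrate and fire neuron with independent infinite-mean renewal inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent Lansky, Polito and Sacerdote found that a perfect integrate and fire neuron reproduces the tail order $\alpha\in(0,1)$ of its input interspike intervals when the inputs are fully dependent. We ask how much of this survives without dependence. Our inputs are independent renewal trains, some excitatory and some inhibitory, with asymptotically equivalent regularly-varying intervals of order $\alpha$. We prove that the output intervals are again regularly-varying, asymptotically equivalent and asymptotically independent, but that their order $\theta$ depends on the synaptic weights. We give an explicit lower bound on $\theta$. When each input is replicated $k$ times, the bound is asymptotically sharp and linear in $k$ if excitation prevails, while $\theta$ decays exponentially in $k$, at an explicit rate, if inhibition prevails. With at least two excitatory inputs, exactly one strength of inhibition gives $\theta=\alpha$. For $n$ identically distributed inputs with unit jumps, $\theta=\alpha$ forces the numbers of excitatory and inhibitory inputs to differ by $O(\sqrt n)$.
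\end{abstract}

\section{Introduction}

A stochastic model of a neuron turns assumptions on the incoming spike trains into statements on the outgoing one. Inside a network the outgoing train is itself an input, so one may ask whether it has the properties that were assumed. For second-order statistics this requirement has been studied under the name of self-consistency \cite{DWL,WBSL}. For the tails of the interspike intervals (ISIs), which have been modelled by power laws since Gerstein and Mandelbrot \cite{GM}, the question was raised by Lansky, Polito and Sacerdote \cite{LPS}.

These authors consider a perfect integrate and fire (IF) neuron whose input ISIs are regularly-varying of order $\alpha\in(0,1)$. They find the same order in the output for every proportion of excitatory inputs other than $1/2$. Their hypotheses \textbf{H1}--\textbf{H3} ask for regular variation, asymptotically equivalent tails, and asymptotic independence within each train. Their last hypothesis, \textbf{H4}, is full dependence: a long pause of all the inputs is about as likely as a long pause of one of them. The heavy tail of the output is thus inherited from silences of the entire presynaptic population. This is a strong requirement on a neuron with many inputs.

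Here we determine how far the conclusion extends to the opposite case, in which the inputs are independent renewal trains of both signs. Regular variation, equivalence of the tails and asymptotic independence all pass to the output. The order does not. It becomes a number $\theta$ which, as inhibition is strengthened, runs once through the interval $(0,n_+\alpha)$, where $n_+$ is the number of excitatory inputs. For $n_+\ge2$ this gives examples of consistency with no dependence at all, and shows that they need exact tuning. We also prove an explicit lower bound on $\theta$, asymptotically sharp for large replicated populations in which excitation prevails. Together with an upper bound, it confines consistency to a window around balance, the case left aside in \cite{LPS}. In this window the sum of the weights is at most of the order of their Euclidean norm, a scaling familiar from balanced networks \cite{VS}.

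Mathematically, $\theta$ is a persistence exponent \cite{AS}. With one input of each sign and unit jumps, the problem reduces to the fluctuation theory of the random walk formed by the differences of the two ISI sequences. Additive functionals of a single one-dimensional Markov process are treated in \cite{BBT} by a Wiener--Hopf factorization. With three or more inputs we know of no such reduction, and of no earlier result on the exponent. The closest model for our argument is the crossing of square-root boundaries. There Breiman \cite{Br} passed to logarithmic time, and Greenwood and Perkins \cite{GP} obtained regular variation for random walks, with an order depending on the boundary; see \cite{DSTW,KL} for recent developments. We borrow the idea of working in logarithmic time, and combine it with a quasi-stationarity criterion of Champagnat and Villemonais \cite{CV}. The explicit bound uses Lamperti's representation \cite{La} of the stable subordinator.

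Section \ref{descr} sets up the model, Section \ref{IOC} contains the results, and Section \ref{conc} discusses their scope. Background material and proofs are in the appendices.

\section{Model description}\label{descr}

A receiving neuron is fed by $n$ input neurons. A spike of input $i$ changes its membrane potential by $w_i\neq0$. We write $\cE=\{i:w_i>0\}$ and $\cI=\{j:w_j<0\}$, and we assume throughout that $n_+=|\cE|\ge1$ and $n_-=|\cI|\ge1$. In \cite{LPS} all the $|w_i|$ are equal. We make two assumptions on the input:
\begin{itemize}
\item[\textbf{I1}:] the input trains are independent renewal processes, and the ISIs of input $i$ are strictly positive with survival function $\bar F_i$;
\item[\textbf{I2}:] $\bar F_i(t)\sim c_i\bar F(t)$ as $t\to\infty$, where $c_i\in(0,\infty)$ and $\bar F$ is the survival function of a regularly-varying random variable of order $\alpha\in(0,1)$.
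\end{itemize}
Any finitely many input ISIs with fixed indices are then jointly regularly-varying, asymptotically equivalent and asymptotically independent (see Definition \ref{def}). Full dependence fails.

The age $A_i(t)$ of input $i$ is the time elapsed since its last spike. The initial ages form an arbitrary fixed vector $\xi\in[0,\infty)^n$. Given the past, the forward recurrence time $\Theta_i(t)$, that is, the wait for the next spike, exceeds $r$ with probability $\bar F_i(A_i(t)+r)/\bar F_i(A_i(t))$.

Let $N_i(t)$ count the spikes of input $i$ in $(0,t]$ and put $Y(t)=\sum_iw_iN_i(t)$. The potential starts at zero. When it reaches or exceeds the threshold $b>0$, the neuron fires and the potential is reset to zero. The firing times and the output ISIs are therefore
\begin{align}
\tau_0=0,\qquad \tau_k=\inf\{t>\tau_{k-1}:Y(t)-Y(\tau_{k-1})\ge b\},\qquad Z_k=\tau_k-\tau_{k-1}.
\end{align}
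The analysis in \cite{LPS} treats the signs of successive jumps as the steps of a random walk independent of the waiting times. We make no such assumption: the sign of a jump is that of the neuron which caused it.

The parameters will matter only through $\alpha$ and the \emph{effective weights}
\begin{align}
a_i=w_i/c_i,\qquad a=(a_1,\dots,a_n).
\end{align}
For $g>0$, we denote by $a^g$ the vector obtained from $a$ by multiplying its negative entries by $g$. We call the neuron \emph{consistent} if the $Z_k$ are regularly-varying of order $\alpha$, asymptotically equivalent and pairwise asymptotically independent.

\section{Input-output consistency}\label{IOC}

Hypotheses \textbf{I1} and \textbf{I2} are in force from now on. The first theorem reduces consistency to the value of one number.

\begin{Theorem}\label{rv}
There is a number $\theta(a)\in(0,n_+\alpha)$, depending only on $\alpha$ and $a$, such that for every threshold $b$ and all initial ages $\xi$ the output ISIs $Z_1,Z_2,\dots$ are almost surely finite, regularly-varying of order $\theta(a)$, asymptotically equivalent and pairwise asymptotically independent.
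\end{Theorem}

In particular the neuron keeps firing however strong the inhibition is, and it is consistent if and only if $\theta(a)=\alpha$. The next theorem shows that this can be arranged.

\begin{Theorem}\label{gain}
The map $g\mapsto\theta(a^g)$ is a continuous, strictly decreasing bijection from $(0,\infty)$ onto $(0,n_+\alpha)$. Hence exactly one value of $g$ gives a consistent neuron if $n_+\ge2$, and none does if $n_+=1$.
\end{Theorem}

The tuning can be done with jumps of equal size, as in \cite{LPS}, by changing the time scale of the inhibitory trains.

\begin{Proposition}\label{example}
Let $n_+\ge2$, $n_-\ge1$ and $|w_i|=1$ for all $i$. Let $S$ be positive and regularly-varying of order $\alpha\in(0,1)$. Suppose that the excitatory ISIs are distributed as $S$ and the inhibitory ones as $\kappa S$. Then the neuron is consistent for exactly one $\kappa>0$, which depends only on $\alpha$, $n_+$ and $n_-$. For this $\kappa$, two neurons fed by independent pools of this kind have independent outputs, and any pair formed by one ISI of each is a regularly-varying vector of order $\alpha$.
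\end{Proposition}

\begin{proof}
Since $\PP(\kappa S>t)\sim\kappa^\alpha\PP(S>t)$, the effective weights are $1$ and $-\kappa^{-\alpha}$. Theorems \ref{rv} and \ref{gain} apply with $g=\kappa^{-\alpha}$. We take the two neurons to be copies of each other, with the same threshold and initial ages. The two ISIs are then independent and have equivalent regularly-varying tails, so they form a regularly-varying vector whose limit measure sits on the axes.
\end{proof}

We now show how badly consistency fails away from this tuning. For $q<\alpha$ put
\begin{align}\label{phi}
\phi(q)=\frac{q\,\Gamma(\alpha-q)}{\Gamma(1-q)}=\frac{\alpha}{\Gamma(1-\alpha)}\int_0^\infty\frac{(1+y)^q-1}{y^{1+\alpha}}\,dy .
\end{align}
This is a strictly convex increasing bijection from $(-\infty,\alpha)$ onto $\mathbb R$, with $\phi(0)=0$ and $\phi'(0)=\Gamma(\alpha)$. Let $\psi$ be its inverse.

\begin{Theorem}\label{lower}
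For every $a$,
\begin{align}
\theta(a)\ge\Lambda(a):=\max_{\lambda\ge0}\sum_{i=1}^n\psi(\lambda a_i).
\end{align}
\end{Theorem}

To see that the bound cannot be improved to leading order, replace each input by $k$ independent copies and call $\theta_k$ the resulting output order. Let $E_\alpha(z)=\sum_{m\ge0}z^m/\Gamma(1+\alpha m)$ be the Mittag-Leffler function.

\begin{Theorem}\label{large}
If $\sum_ia_i>0$, then
\begin{align}\label{exc}
\lim_{k\to\infty}\frac{\theta_k}{k}=\Lambda(a)>0 .
\end{align}
If $\sum_ia_i<0$, then
\begin{align}\label{inh}
\lim_{k\to\infty}\frac1k\log\frac1{\theta_k}=I(a):=-\min_{\lambda\ge0}\sum_{i=1}^n\log E_\alpha(\lambda a_i)>0 .
\end{align}
\end{Theorem}

For instance, take identically distributed inputs with unit jumps, a fixed fraction $p$ of them excitatory. The output order found in \cite{LPS} under full dependence is $\alpha$ for all $p\ne1/2$. Under independence it is asymptotic to $n\max_{\lambda\ge0}[p\psi(\lambda)+(1-p)\psi(-\lambda)]$ if $p>1/2$, and exponentially small in $n$ if $p<1/2$.

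The last theorem locates the consistent neurons uniformly in the number of inputs and in the weights. Let $\|a\|=(\sum_ia_i^2)^{1/2}$ and define the \emph{imbalance} $\gamma(a)=\sum_ia_i/\|a\|$.

\begin{Theorem}\label{balance}
There is a constant $C_\alpha$, depending only on $\alpha$, such that
\begin{align}
\theta(a)\ge\frac{\gamma(a)}{\Gamma(\alpha)}-C_\alpha\quad\text{for all }a,\qquad
\theta(a)\le\frac{C_\alpha}{\gamma(a)^2}\quad\text{if }\gamma(a)\le-C_\alpha .
\end{align}
Consequently every consistent neuron has $|\gamma(a)|\le C_\alpha'$, where $C_\alpha'$ depends only on $\alpha$. For identically distributed inputs with unit jumps this reads $|n_+-n_-|\le C'_\alpha\sqrt n$.
\end{Theorem}

\section{Conclusions}\label{conc}

With independent renewal inputs of order $\alpha\in(0,1)$ and of both signs, a perfect integrator preserves regular variation, equivalence of the tails and asymptotic independence. It preserves the order for at most one strength of inhibition, and only near balance. A consistency theorem that holds for all proportions $p\ne1/2$ therefore cannot be extended to this class of inputs.

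The results also bear on a question in the conclusions of \cite{LPS}, namely how Poisson input can be turned into heavy tails. A neuron with unit jumps, fed by one excitatory and one inhibitory Poisson train of equal rates, emits a renewal train of order $1/2$. By Theorem \ref{gain}, a second-layer neuron fed by independent trains of this kind can have any prescribed order in $(0,\infty)$.

There are three limitations. As in \cite{LPS}, the statements concern the law of each individual ISI, and not the histogram of a long recording. We identify neither the slowly varying factor in the output tail nor the consistent value of $g$ in closed form. Finally, the output need not be a renewal process, so the theorems describe one stage of transmission and cannot simply be iterated.

\begin{appendices}

\section{Mathematical background}

\begin{Definition}\label{def}
A positive random variable $Z$ is regularly-varying of order $\theta$ if $\PP(Z>\lambda t)/\PP(Z>t)\to\lambda^{-\theta}$ as $t\to\infty$, for all $\lambda>0$. Two variables $Z,Z'$ are asymptotically equivalent if $\PP(Z'>t)/\PP(Z>t)$ has a limit in $(0,\infty)$. They are then asymptotically independent if $\PP(Z>t,Z'>t)=o(\PP(Z>t))$.
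\end{Definition}

We use freely the uniform convergence theorem, the characterization theorem and Potter's bounds for regularly varying functions \cite[Chapter 1]{BGT}.

Let $\sigma$ be the subordinator with $\EE e^{-\lambda\sigma(y)}=e^{-y\lambda^\alpha}$, and let $L(t)=\inf\{y:\sigma(y)>t\}$. The process $L$ is continuous and self-similar of index $\alpha$. Its age and forward recurrence time are $A(t)=t-\sigma(L(t)-)$ and $\Theta(t)=\sigma(L(t))-t$. Put $u(t)=1/(\Gamma(1-\alpha)\bar F(t))$. The following facts are classical; see \cite[Chapter III]{Be}, \cite[Section 8.6]{BGT} and \cite{MS}.
\begin{itemize}
\item[(F1)] The pair $(L(t),A(t))$ has density $p_y(t-r)\,r^{-\alpha}/\Gamma(1-\alpha)$ for $y>0$, $0<r<t$, where $p_y$ is the density of $\sigma(y)$. This expression is positive and jointly continuous. Moreover $A(1)$ has the Beta$(1-\alpha,\alpha)$ law, $\EE e^{zL(1)}=E_\alpha(z)$, and $\EE L(t)=t^\alpha/\Gamma(1+\alpha)$.
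\item[(F2)] Given the past up to time $t$, $\Theta(t)$ exceeds $r$ with probability $(A(t)/(A(t)+r))^\alpha$. At time $t+\Theta(t)$ the process starts afresh.
\item[(F3)] If $\xi_i=0$, then $c_iN_i(t\,\cdot)/u(t)$ converges in law to $L$, locally uniformly, as $t\to\infty$. If $s_t\to s>0$, this holds jointly with the convergence of $A_i(ts_t)/t$ to $A(s)$.
\end{itemize}

We also use Harris' inequality \cite{Ha}, and its version for the Poisson process of jumps of a subordinator \cite[Theorem 20.4]{LP}. In our setting it says that two events are positively correlated if both are increasing in the excitatory waiting times (or jumps) and decreasing in the inhibitory ones.

The last tool is taken from Theorems 2.1 and 2.5 of \cite{CV}.

\begin{Theorem}[Champagnat and Villemonais]\label{cv}
Let $Q$ be a sub-Markov kernel on a measurable space $\cS$. Suppose that there are a set $K\subset\cS$, a probability $\pi_0$ on $K$, an integer $m_1\ge1$, constants $c,C>0$ and $0<\rho_1<\rho_2$, and functions $V\ge1$ and $0\le V_2\le1$ with $\sup_KV<\infty$ and $\inf_KV_2>0$, such that:
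\begin{itemize}
\item[(E1)] $Q^{m_1}(x,\cdot)\ge c\,\pi_0$ for $x\in K$;
\item[(E2)] $QV\le\rho_1V+C1_K$ and $QV_2\ge\rho_2V_2$;
\item[(E3)] $\sup_KQ^m1\le C\inf_KQ^m1$ for all $m$;
\item[(E4)] for each $x\in K$, $Q^m(x,K)>0$ for all large $m$.
\end{itemize}
Then there are $\rho\in[\rho_2,1]$, $\beta<1$, $C'<\infty$ and a probability $\nu$ with $\nu(V)<\infty$ and $\nu Q=\rho\nu$, such that every probability $\mu$ with $\mu(V)<\infty$ and $\mu(V_2)>0$ satisfies
\begin{align}
\Bigl\|\frac{\mu Q^m}{\mu Q^m1}-\nu\Bigr\|_{TV}\le C'\beta^m\frac{\mu(V)}{\mu(V_2)} .
\end{align}
Moreover $\rho^{-m}Q^m1$ converges in the norm $\sup|\cdot|/V$ to a function $\eta$ with $Q\eta=\rho\eta$, and $\eta(x)>0$ if $Q^m(x,K)>0$ for some $m$.
\end{Theorem}

\section{Proofs}

We first define $\theta$ through the scaling limit of the model (Lemmas \ref{est} and \ref{qsd}). We then transfer it to the first output ISI (Lemma \ref{first}), and control the dependence on the initial ages (Lemma \ref{init}) in order to reach the later ones. The positive constants $c,C$ may change from line to line.

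The \emph{limit system} consists of $n$ independent copies $L_1,\dots,L_n$ of $L$, with potential $X(t)=\sum_ia_iL_i(t)$. Put
\begin{align}
p(T)=\PP(X\le0\text{ on }[1,T]),\qquad x(t)=\bigl(t^{-\alpha}L_i(t),\,t^{-1}A_i(t)\bigr)_{i\le n}.
\end{align}
By (F2) and scaling, $(x(e^s))_s$ is a time-homogeneous Markov process. It can be started at time $1$ from any state $x=(\ell,A)$ in $\bar\cS=[0,\infty)^n\times[0,1]^n$, by setting
\begin{align}\label{restart}
L_i(t)=\ell_i+L_i'\bigl((t-1-\Theta_i)^+\bigr),\qquad \PP(\Theta_i>r)=\Bigl(\frac{A_i}{A_i+r}\Bigr)^\alpha,\quad r>0 .
\end{align}
Here the $L'_i$ are copies of $L$, and all the $L'_i$ and $\Theta_i$ are independent. We call $1+\Theta_i$ the restart time of input $i$. Let $P_T(x,\cdot)$ be the law of $x(T)$, and let
\[
Q_T(x,\cdot)=\PP_x\bigl(x(T)\in\cdot\,,\ X\le0\text{ on }[1,T]\bigr).
\]
The $Q_T$ are kernels on $\cS=\{x\in\bar\cS:a\cdot\ell\le0,\ \min_iA_i>0\}$, and $Q_SQ_T=Q_{ST}$. With $|\ell|=\sum_i\ell_i$ and $\varepsilon=(1-\alpha)/2$, put
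\[
V(x)=e^{\sqrt{|\ell|}}+\sum_iA_i^{-\varepsilon},\qquad K_M=\{x\in\cS:V(x)\le M\}.
\]
Finally, let $U\subset\{\ell\in(0,\infty)^n:a\cdot\ell<0\}$ be a compact box with non-empty interior. We denote by $B_U$ the set of states with $\ell\in U$, $A_i\in[\frac18,\frac14]$ for $i\in\cE$, and $A_j\in[\frac58,\frac34]$ for $j\in\cI$.

\begin{Lemma}\label{est}
\begin{itemize}
\item[(i)] For $T\ge2$ and $x\in\bar\cS$, $P_TV(x)\le C_T\exp(T^{-\alpha/2}\sqrt{|\ell|})$.
\item[(ii)] For every $M$ and every $T\ge T_0(M,U)$ there is $c>0$ such that $Q_T(x,\cdot)\ge c\,\mathrm{Leb}(\cdot\cap B_U)$ for all $x\in K_M$.
\item[(iii)] $Q_T1(x')\le C_M\,Q_T1(x)$ for all $x,x'\in K_M$ and $T\ge1$.
\end{itemize}
\end{Lemma}

\begin{proof}
(i) For the first term of $V$, use $L_i(T)\le\ell_i+L_i'(T)$, the subadditivity of the square root, and (F1). As for the ages, $A_i(T)\ge1$ if $\Theta_i>T-1$. Otherwise (F1) gives $\EE[A_i(T)^{-\varepsilon}\mid\Theta_i]=C(T-1-\Theta_i)^{-\varepsilon}$. On $[1/2,\infty)$ the density of $\Theta_i$ is at most $2$, whatever $A_i$ is. Hence $\EE_xA_i(T)^{-\varepsilon}$ is bounded in $x$.

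(ii) Require $\Theta_j\le1$ for $j\in\cI$ and $1+\Theta_i\in[T/2,5T/8]$ for $i\in\cE$. For fixed $T>8$ this has probability bounded below on $K_M$, where the ages lie in $[M^{-1/\varepsilon},1]$. Take $T$ so large that every coordinate of every point of $T^\alpha U$ exceeds $1+\sup_{K_M}|\ell|$. By (F1) and compactness, the density of $x(T)$ given such $\Theta$'s is then bounded below on $B_U$.

On this event the excitatory $L_i$ are constant on $[1,T/2]$. If $x(T)\in B_U$, the inhibitory ones are constant on $[T/2,T]$. So $X$ first decreases from $X(1)\le0$ and then increases to $X(T)<0$, and it is never positive.

(iii) Choose $y$ with $y\sum_{j\in\cI}|a_j|\ge1+\sup_{K_M}|a\cdot\ell|$. Starting from $x$, require that $\Theta_i>1$ for $i\in\cE$. For $j\in\cI$, require that $\Theta_j\le1/2$ and that $L_j'$ reach $y$ within time $1/2$. This event has probability at least $c_M>0$, and on it $X\le0$ on $[1,2]$.

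Condition on the event. Then $L_j(2+r)\ge\ell_j+y+L''_j(r)$ for $j\in\cI$, with fresh copies $L_j''$ of $L$. The excitatory ages at time $2$ are at least $1$, so the corresponding forward recurrence times are stochastically larger than those of $x'$. We can therefore couple $X$ with the potential $X'$ started from $x'$ in such a way that $X(2+r)\le X'(1+r)$ for all $r\ge0$. Thus $Q_T1(x)\ge Q_{T+1}1(x)\ge c_MQ_T1(x')$.
\end{proof}

\begin{Lemma}\label{qsd}
There is $\theta=\theta(a)>0$ such that
\begin{align}\label{pT}
c\,T^{-\theta}\le p(T)\le T^{-\theta},\qquad T\ge1,
\end{align}
and $\theta(a^g)<\theta(a)$ for $g>1$. For every sufficiently large $R$ there is an absolutely continuous probability $\nu$ on $\cS$ with $\nu(V)<\infty$ and $\nu Q_R=R^{-\theta}\nu$. For each $M'$, the measures $\mu Q_{R^m}/\mu Q_{R^m}1$ converge to $\nu$ in total variation, uniformly over probabilities $\mu$ on $\cS$ with $\mu(V)\le M'$.
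\end{Lemma}

\begin{proof}
Fix $U$, write $B=B_U$, and choose $M_0$ with $B\subset K_{M_0}$. Let $R\ge\max(2,T_0(M_0,U))$ and $Q=Q_R$. By Lemma \ref{est}(ii), $Q1_B\ge\rho_21_B$ for some $\rho_2>0$. Put $\rho_1=\rho_2/2$. Lemma \ref{est}(i) gives $QV\le CV^{R^{-\alpha/2}}$, so $QV\le\rho_1V$ outside $K=K_M$ when $M\ge M_0$ is large.

Choose $m_1$ with $R^{m_1}\ge T_0(M,U)$, let $V_2=Q^{m_1}1_B$, and let $\pi_0$ be uniform on $B$. Then $QV_2\ge\rho_2V_2$, so (E2) holds. Lemma \ref{est}(ii) gives $\inf_KV_2>0$, (E1) and (E4), and Lemma \ref{est}(iii) gives (E3).

Theorem \ref{cv} yields $\rho$, $\nu$ and $\eta$, and we define $\theta\ge0$ by $\rho=R^{-\theta}$. Every state lies in some sublevel set of $V$, so $0<\eta\le CV$ on $\cS$ by Lemma \ref{est}(ii). Enlarging $M$ does not change $\nu$, which is the limit obtained from any point of $B$. If $M\ge2M'$, then $\mu(V)\le M'$ implies $\mu(K)\ge1/2$, and the uniform convergence follows.

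Let $\mu$ be the law of $x(1)$ given $X(1)\le0$, for the system started at time $0$. By (F1), $\mu(V)<\infty$ and each $\mu Q^m$ is absolutely continuous. So $\nu$ is absolutely continuous. Moreover $\rho^{-m}p(R^m)$ has a positive finite limit, whence $cT^{-\theta}\le p(T)\le CT^{-\theta}$. In particular $\theta$ does not depend on $U$ or $R$. Harris' inequality and scaling give $p(T^m)\ge p(T)^m$. Letting $m\to\infty$ completes the proof of \eqref{pT}.

Now let $g>1$. Mark by a prime the objects associated with $a^g$, using the same $R$. Then $\cS\subset\cS'$ and $Q^m\le Q'^m$ on $\cS$. Take a box $U'$ on which $a^g\cdot\ell<0<a\cdot\ell$. For large $m$, the measure $\nu Q'^m$ charges $B_{U'}$ by Lemma \ref{est}(ii), while $\nu Q^m$ does not. Since $\eta'>0$ and $\nu(\eta')<\infty$,
\[
\rho'^m\nu(\eta')=\nu Q'^m\eta'>\nu Q^m\eta'=\rho^m\nu(\eta').
\]
Hence $\theta(a)>\theta(a^g)\ge0$.
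\end{proof}

We fix such an $R$ and return to the neuron. Write $f_\xi(t)=\PP(Z_1>t)$, and let $\mu_t$ be the law, given $Z_1>t$, of the rescaled state
\[
\hat x(t)=\bigl(c_iN_i(t)/u(t),\,A_i(t)/t\bigr)_{i\le n}.
\]

\begin{Lemma}\label{first}
Fix $b$, $\xi$ and the input laws. Let $t_k\to\infty$ and $w^{(k)}\to w$. Then, for the neuron with weights $w^{(k)}$,
\begin{align}\label{ratio}
\mu_{t_k}\to\nu\ \text{ weakly},\qquad \frac{f_\xi(\lambda t_k)}{f_\xi(t_k)}\to\lambda^{-\theta(a)},\quad\lambda>1 .
\end{align}
Moreover $\nu Q_T=T^{-\theta}\nu$ for all $T>1$, and $\theta$ is continuous in $a$.
\end{Lemma}

\begin{proof}
Write $f=f_\xi$. The bounds in the first two steps are uniform for weights near $w$.

\emph{Step 1: a doubling bound.} On the event
\[
\Bigl\{\sum_{i\in\cE}w_iN_i(\lambda t)<\sum_{j\in\cI}|w_j|N_j(t)\Bigr\}
\]
we have $Y<0$ on $[t,\lambda t]$. By (F1) and (F3) its probability is bounded below for large $t$. Harris' inequality then gives
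\begin{align}\label{doubling}
f(\lambda t)\ge c_\lambda f(t)\qquad\text{for large }t.
\end{align}

\emph{Step 2: tightness.} If an input fires more than $m$ times in a window of length $t$, then the $m$ ISIs following its first spike in that window are at most $t$. Whatever the past up to time $s$, we thus have
\begin{align}\label{geom}
\PP\bigl(N_i(s+t)-N_i(s)>m\mid\text{past}\bigr)\le e^{-m\bar F_i(t)} .
\end{align}
Let $W_t=\exp\bigl((\sum_ic_iN_i(t)/u(t))^{1/2}\bigr)$ and $m(t)=\EE[W_t\mid Z_1>t]$. There is $\beta<1$ with $u(t)/u(2t)\le\beta^2$ for large $t$. By \eqref{geom}, the expectation of $W_{2t}$ given the past up to $t$ is at most $CW_t^\beta$. Jensen's inequality and \eqref{doubling} give $m(2t)\le Cm(t)^\beta$ for $t\ge t_0$. On $[t_0,2t_0]$ the function $m$ is bounded, since with positive probability no excitatory input fires by time $2t_0$. Therefore
\begin{align}\label{moment}
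\sup_{t\ge t_0}\mu_t\bigl(e^{\sqrt{|\ell|}}\bigr)<\infty .
\end{align}

\emph{Step 3: convergence of the transitions.} Suppose that the neuron has not fired by time $t_k$, and that $\hat x(t_k)=x_k\to x\in\bar\cS$. By regular variation, the rescaled forward recurrence times converge in law to those in \eqref{restart}. By (F3) we may then couple the systems so that, almost surely, the rescaled counts converge uniformly on $[1,\lambda]$, the restart times converge, and $\hat x(\lambda t_k)\to x(\lambda)$.

We claim that if $x\in\cS$, the indicator of $\{Z_1>\lambda t_k\}$ also converges almost surely, to that of $\{X\le0\text{ on }[1,\lambda]\}$. The restart times now have continuous laws, so they are distinct and different from $\lambda$. Let $D$ be the first excitatory one. Neither potential can increase before its first excitatory restart, which settles the case $D>\lambda$. Since $b/u(t_k)\to0$, it remains to show that
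\begin{align}\label{noatom}
\PP_x\Bigl(D<\lambda,\ \max_{[D,\lambda]}X=0\Bigr)=0 .
\end{align}
If $D<\lambda$, there are an index $i$ and a rational $s<\lambda$ such that $i$ has restarted strictly before $s$ and no other input has restarted by time $s$. Fix $i$ and $s$. Then $\max_{[D,\lambda]}X=\max_{[D\vee s,\lambda]}X$, because $X$ is non-decreasing on $[1,s]$ when $i\in\cE$. This maximum equals $a_iL_i(s)$ plus a function of the restart times, the other inputs, and the increments of $L_i$ after $s$. Given these data and $A_i(s)$, the variable $L_i(s)$ has a density, by (F1) and (F2). This proves \eqref{noatom}.

\emph{Step 4: identification of the limit.} By \eqref{moment}, every subsequence has a further one along which $\mu_{t_k/R^m}$ converges for each $m\ge0$. The limits $\mu^{(m)}$ are carried by $\bar\cS\cap\{a\cdot\ell\le0\}$ and obey the bound \eqref{moment}. By \eqref{doubling} and the first part of Step 3,
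\[
\mu^{(m)}\le C\mu^{(m+1)}P_R .
\]
Lemma \ref{est}(i) gives $\sup_m\mu^{(m)}(V)<\infty$, so these measures are carried by $\cS$. The second part of Step 3 now shows that $\mu^{(m)}$ is proportional to $\mu^{(m+1)}Q_R$. Hence $\mu^{(0)}=\mu^{(m)}Q_{R^m}/\mu^{(m)}Q_{R^m}1$ for all $m$, and $\mu^{(0)}=\nu$ by Lemma \ref{qsd}.

Thus $\mu_{t_k}\to\nu$, and likewise $\mu_{\lambda t_k}\to\nu$. By Step 3, $f(\lambda t_k)/f(t_k)\to\nu Q_\lambda1$, which is positive by \eqref{doubling}, and $\nu Q_\lambda$ is proportional to $\nu$. With constant weights this shows that $f$ is regularly varying. The choice $\lambda=R$ identifies the order, so $\nu Q_\lambda1=\lambda^{-\theta}$.

Finally, given $w^{(k)}\to w$ with effective weights $a^{(k)}$, choose $t_k\ge k$ so large that the ratio in \eqref{ratio}, for $\lambda=2$, is within $1/k$ of $2^{-\theta(a^{(k)})}$. Then \eqref{ratio} gives $\theta(a^{(k)})\to\theta(a)$.
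\end{proof}

Let $f(t;v,A)$ be the probability that the neuron, started with potential $v<b$ and input ages $A$, does not fire by time $t$. Thus $f_\xi(t)=f(t;0,\xi)$.

\begin{Lemma}\label{init}
There are positive constants $s_0,d,\delta,C$ with the following properties.
\begin{itemize}
\item[(i)] If $s\ge s_0$ and $\max_iA_i\le s$, then for all $t\ge0$ and $v<b$,
\[
f(t;v,A)\le C\Bigl(1+\frac{|v|}{u(s)}\Bigr)^d\,\frac{f_0(t)}{f_0(s)} .
\]
The same bound holds conditionally on the initial forward recurrence times of the inhibitory inputs.
\item[(ii)] For every $\xi$, the ratio $f_\xi(t)/f_0(t)$ has a limit $h(\xi)\in(0,\infty)$.
\item[(iii)] If $\xi_i=0$ for some $i\in\cE$, then $f_\xi(t)\le Ct^{-4\delta}$ for $t\ge1$. If moreover $\max(s_0,\xi_1,\dots,\xi_n)\le s\le t/2$, then $f_\xi(t)\le Cs^{-2\delta}f_0(t)/f_0(s)$.
\end{itemize}
\end{Lemma}

\begin{proof}
(i) Suppose first that $v\ge-u(s)$. We compare the given neuron with a reference neuron started from zero potential and zero ages. By Lemma \ref{first} there is $r_0>0$ such that, for large $s$, with probability at least $f_0(s)/2$ the reference neuron has not fired by time $s$ and all its input ages lie in $[r_0s,s]$. Condition on such a past.

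Let $k_s$ be the least integer with $(k_s-1)\sum_{j\in\cI}|w_j|\ge b+u(s)$. Each inhibitory input fires in $(s,3s/2]$ with probability bounded below. Since $k_s=O(u(s))$, (F3) shows that with probability at least $c$ all of them fire $k_s$ times in $(s,2s]$. On this event input $j$ fires at least $k_s+N''_j(r)$ times in $(s,2s+r]$, where $N''_j$ is a fresh renewal counting process. For the given neuron, input $j$ can be coupled to fire at most $1+N''_j(r)$ times in $(0,r]$, whatever its forward recurrence time is.

For $i\in\cE$, let $\Theta_i'$ be the initial forward recurrence time for the given neuron. For all $r\ge0$, regular variation gives
\[
\PP(\Theta_i(s)>s+r)\ge\frac{\bar F_i(2s+r)}{\bar F_i(r_0s)}\ge c\min\Bigl(1,\frac{\bar F_i(r)}{\bar F_i(s)}\Bigr)\ge c\,\PP(\Theta'_i>r).
\]
So we can arrange that $\Theta_i(s)\ge s+\Theta_i'$ on an event of probability $c$ that is independent of $\Theta'_i$. We use the same subsequent excitatory ISIs for both neurons.

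The intersection of these events is independent of the given neuron. On it the reference neuron does not fire by time $2s$, and its accumulated input at time $2s+r$ is at most $v$ plus the accumulated input of the given neuron at time $r$. Hence
\[
f_0(t)\ge f_0(2s+t)\ge cf_0(s)f(t;v,A).
\]
For general $v$, apply this with $s'=s(2+2|v|/u(s))^{2/\alpha}$ in place of $s$. Potter's bounds give $u(s')\ge|v|$ and $f_0(s')\ge c(s/s')^{\theta+1}f_0(s)$, which proves (i).

(ii) Put $r(t)=f_\xi(t)/f_0(t)$. It suffices to show that
\begin{align}\label{cauchy}
\lim_{s\to\infty}\ \sup_{t\ge2s}\Bigl|\frac{r(t)}{r(s)}-1\Bigr|=0,
\end{align}
for then $\log r(t)$ is Cauchy. Consider
\[
z=\bigl(Y(s)/u(s),\ (A_i(s)/s)_{i\in\cE},\ (\Theta_j(s)/s)_{j\in\cI}\bigr)\in\mathbb R^{n+1},
\]
with first coordinate $z_0$. Let $H_{s,t}(z)$ be $f_0(s)/f_0(t)$ times the probability of not firing in $(s,t]$, starting from these data. This function does not depend on $\xi$, and
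\begin{align}\label{diff}
\frac{r(t)}{r(s)}-1=\EE_\xi[H_{s,t}(z)\mid Z_1>s]-\EE_0[H_{s,t}(z)\mid Z_1>s].
\end{align}
By Lemma \ref{first}, the two conditional laws of $z$ have the same weak limit. Since $\nu$ is absolutely continuous, so is this limit, and it is carried by $O=(-\infty,0)\times(0,1)^{\cE}\times(0,\infty)^{\cI}$.

By (i), applied with $2s$ and $t-s$, we have $H_{s,t}\le C(1+|z_0|)^d$ for large $s$ and $t\ge2s$. By \eqref{moment}, $H_{s,t}$ has bounded second moments under both laws. Up to an arbitrarily small error, we may therefore restrict \eqref{diff} to a compact box in $O$. On this box write
\[
H_{s,t}=G_{s,t}\prod_{i\in\cE}\frac{\bar F_i(s)}{\bar F_i(A_i(s))}.
\]
The product converges uniformly to a positive continuous function, so the $G_{s,t}$ are uniformly bounded.

They are also non-increasing in every coordinate. This is clear for the potential and for the $\Theta_j$. The dependence on an excitatory age $A$ has the form $\int1_{\{y>A\}}\,g(y-A)\,F_i(dy)$, where $F_i$ is the ISI law and $g\ge0$ is non-decreasing, and this decreases with $A$.

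Weak convergence to an absolutely continuous limit is uniform over such functions. Indeed, cut the box into $m^{n+1}$ equal cells. The oscillations of a monotone function telescope along each of the $O(m^n)$ diagonal chains of cells, so their average is $O(1/m)$. By absolute continuity, their average under the limit law also tends to zero uniformly. Hence \eqref{diff} tends to zero uniformly in $t\ge2s$, which is \eqref{cauchy}.

(iii) Delete all excitatory inputs but $i$, and bound each inhibitory count by one plus a fresh renewal count. This bounds $f_\xi$ by the survival function of a neuron with one excitatory input, zero initial ages and threshold $b+\sum_{j\in\cI}|w_j|$. By Lemmas \ref{qsd} and \ref{first}, the latter is regularly varying with a positive order. This gives the first bound. For the second, the Markov property at time $s$ and (i) give
\[
f_\xi(t)\le C\,\frac{f_0(t-s)}{f_0(2s)}\ \EE_\xi\Bigl[\Bigl(1+\frac{|Y(s)|}{u(s)}\Bigr)^d;\ Z_1>s\Bigr].
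\]
By Cauchy--Schwarz, \eqref{geom} and the first bound, the expectation is at most $Cs^{-2\delta}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{rv}}]
By Lemmas \ref{qsd} and \ref{first}, $Z_1$ is finite and regularly-varying of order $\theta>0$, for every threshold. The neuron is silent as long as all its excitatory inputs are, so $\theta\le n_+\alpha$. The inequality is strict because $\theta(a)<\theta(a^{1/2})\le n_+\alpha$.

Let $k\ge2$. Before time $\tau_{k-1}$ we have $Y<(k-1)(b+\sum_{i\in\cE}w_i)$. Using this number as a threshold, we see that $\tau_{k-1}$ is finite and that $\PP(\tau_{k-1}>s)\le s^{-\theta+o(1)}$.

Let $\xi'$ be the vector of ages at time $\tau_{k-1}$, and let $\xi^*$ be its largest entry. Some excitatory entry of $\xi'$ is zero, and $\xi^*\le\tau_{k-1}+\max_i\xi_i$. Hence $\PP(\xi^*>s)\le Cs^\delta f_0(s)$ for $s\ge1$. By the strong Markov property, $\PP(Z_k>t)=\EE f_{\xi'}(t)$. For large $s\le t/2$, Lemma \ref{init}(iii) gives
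\begin{align*}
\EE[f_{\xi'}(t);\ s/2<\xi^*\le s]&\le Cs^{-\delta}f_0(t),\\
\EE[f_{\xi'}(t);\ \xi^*>t/4]&\le Ct^{-3\delta}f_0(t).
\end{align*}
Summing over dyadic $s$, the event $\{\xi^*>M\}$ contributes at most $CM^{-\delta}+o(1)$ to $\PP(Z_k>t)/f_0(t)$. On $\{\xi^*\le M\}$, parts (i) and (ii) of Lemma \ref{init} allow dominated convergence. Letting $M\to\infty$, we obtain
\[
\frac{\PP(Z_k>t)}{f_0(t)}\longrightarrow\EE h(\xi')\in(0,\infty).
\]
For $k=1$ the limit is $h(\xi)$. This proves regular variation and asymptotic equivalence. Finally, for $j<k$, Lemma \ref{init}(iii) gives $\PP(Z_j>t,Z_k>t)\le Ct^{-4\delta}\PP(Z_j>t)$.
\end{proof}

We prove Theorem \ref{lower} next, since it is used for Theorem \ref{gain}.

\begin{proof}[\textbf{Proof of Theorem \ref{lower}}]
By Lamperti's representation \cite{La},
\[
1+\sigma\Bigl(\int_0^ve^{\alpha\chi(r)}dr\Bigr)=e^{\chi(v)},
\]
where $\chi$ is the driftless subordinator whose L\'evy measure is the image of that of $\sigma$ under $y\mapsto\log(1+y)$. By \eqref{phi}, $\EE e^{q\chi(v)}=e^{v\phi(q)}$ for $q<\alpha$. The first passage time of $\chi$ above $\log(1+T)$ is
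\[
J(T)=\int_0^T(1+t)^{-\alpha}\,dL(t).
\]
Stopping the positive martingale $e^{q\chi(v)-v\phi(q)}$ at $J(T)$, we get
\[
\EE\bigl[(1+T+\Theta(T))^q\,e^{-\phi(q)J(T)}\bigr]\le1 .
\]
By (F2), given the past up to time $T$, we have $\Theta(T)\le T$ with probability at least $1-2^{-\alpha}$. Therefore
\begin{align}\label{fk}
\EE e^{-\phi(q)J(T)}\le C_q(1+T)^{-q},\qquad q<\alpha .
\end{align}
If $X\le1$ on $[0,T]$, an integration by parts gives
\[
\sum_ia_iJ_i(T)=\frac{X(T)}{(1+T)^\alpha}+\alpha\int_0^T\frac{X(t)}{(1+t)^{1+\alpha}}\,dt\le1 .
\]
Fix $\lambda\ge0$ and apply \eqref{fk} to input $i$ with $q=\psi(\lambda a_i)$. By Markov's inequality and independence,
\[
\PP(X\le1\text{ on }[0,T])\le e^\lambda\prod_i\EE e^{-\lambda a_iJ_i(T)}\le C(1+T)^{-\sum_i\psi(\lambda a_i)} .
\]
By Harris' inequality and \eqref{pT}, the left-hand side is at least $\PP(X\le1\text{ on }[0,1])\,p(T)\ge cT^{-\theta}$. Letting $T\to\infty$ gives $\theta\ge\sum_i\psi(\lambda a_i)$. This sum tends to $-\infty$ as $\lambda\to\infty$, because $\psi<\alpha$ and $\cI\ne\emptyset$, so its maximum is attained.
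\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{gain}}]
Strict monotonicity and continuity are in Lemmas \ref{qsd} and \ref{first}. As $g\to\infty$, \eqref{pT} gives
\[
2^{-\theta(a^g)}\ge\PP\Bigl(\sum_{i\in\cE}a_iL_i(2)\le g\sum_{j\in\cI}|a_j|L_j(1)\Bigr)\to1,
\]
so $\theta(a^g)\to0$. As $g\to0$, Theorem \ref{lower} with $\lambda=g^{-1/2}$ gives
\[
n_+\alpha>\theta(a^g)\ge\sum_{i\in\cE}\psi(g^{-1/2}a_i)+\sum_{j\in\cI}\psi(g^{1/2}a_j)\to n_+\alpha .\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{large}}]
Write $p_k$ and $X_k$ for $p$ and $X$ in the replicated system. The constants in this proof do not depend on $k$.

\emph{Excitation prevails.} The function $G(\lambda)=\sum_i\psi(\lambda a_i)$ is strictly concave, with $G(0)=0$ and $G'(0)=\sum_ia_i/\Gamma(\alpha)>0$. So $\Lambda(a)=G(\lambda^*)>0$, where $\lambda^*>0$ and $G'(\lambda^*)=0$. Theorem \ref{lower} gives $\theta_k\ge k\Lambda(a)$.

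For the converse, fix $\lambda>\lambda^*$ and put $q_i=\psi(\lambda a_i)$ and $m_i=\phi'(q_i)$. Then $\sum_ia_i/m_i=G'(\lambda)<0$. Let $\tilde\PP$ be the law obtained by tilting each copy of input $i$ with the martingale $e^{q_i\chi_i(v)-v\phi(q_i)}$. Under $\tilde\PP$, $\chi_i$ is a non-lattice subordinator with mean $m_i$. If $\mathcal U_i$ is its potential measure, the renewal theorem gives
\[
\tilde\EE L_i(t)=\int_{[0,\log(1+t)]}e^{\alpha y}\,\mathcal U_i(dy)\sim\frac{t^\alpha}{\alpha m_i},\qquad \tilde\EE J_i(t)\sim\frac{\log t}{m_i}.
\]
Hence there is $t_1$ such that $\sum_ia_i\tilde\EE L_i(t)<0$ for all $t\ge t_1$.

Fix $T>t_1$. The $L_i$ are monotone with continuous means, so the law of large numbers holds uniformly on $[t_1,T]$. The event $\Omega_k=\{X_k\le0\text{ on }[t_1,T]\}$ thus satisfies $\tilde\PP(\Omega_k)\to1$.

This event depends only on the $\chi_i$ stopped at $J_i(T)$. By Wald's identity, the relative entropy of $\tilde\PP$ with respect to $\PP$ for these stopped processes is $kH(T)$, where
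\[
H(T)=\sum_i\bigl(q_im_i-\phi(q_i)\bigr)\tilde\EE J_i(T)\sim\bigl(G(\lambda)-\lambda G'(\lambda)\bigr)\log T .
\]
The entropy inequality states that $\tilde\PP(\Omega_k)\log(1/\PP(\Omega_k))\le kH(T)+\log2$. By scaling and \eqref{pT}, $\PP(\Omega_k)=p_k(T/t_1)\le(T/t_1)^{-\theta_k}$. Therefore
\[
\limsup_{k\to\infty}\frac{\theta_k}k\le\frac{H(T)}{\log(T/t_1)} .
\]
Letting $T\to\infty$ and then $\lambda\downarrow\lambda^*$ proves \eqref{exc}.

\emph{Inhibition prevails.} By (F1), $I(a)$ is the Cram\'er rate at zero of $X(1)$. This variable has negative mean, full support and all exponential moments. Hence $I$ is positive, finite and continuous near $a$. For small real $\delta$, let $I_\delta$ be the rate obtained after multiplying the excitatory weights by $(1+\delta)^\alpha$.

For small $\delta>0$, monotonicity of the $L_i$, scaling and Chernoff's bound give $1-p_k(1+\delta)\le e^{-kI_\delta}$. By \eqref{pT},
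\begin{align}\label{up}
\theta_k\le C_\delta e^{-kI_\delta}\qquad\text{for large }k.
\end{align}

For the lower bound, start the replicated system from its measure $\nu$. Since $\nu Q_2=2^{-\theta_k}\nu$ and $\nu(V)<\infty$,
\[
2^{-\theta_k}\nu(|\ell|)\le\nu P_2(|\ell|)\le2^{-\alpha}\nu(|\ell|)+\frac{kn}{\Gamma(1+\alpha)}<\infty .
\]
As $\theta_k\to0$ by \eqref{up}, we get $\nu(|\ell|)\le Ck$ for large $k$.

Put $T=k^{2/\alpha}$. Each input restarts after time $\delta T$ with probability at most $(\delta T)^{-\alpha}=\delta^{-\alpha}k^{-2}$. So for large $k$, with probability at least $1/2$, we have $|\ell|\le4Ck$ and all inputs restart by time $\delta T$. On this event \eqref{restart} gives, with sums running over all copies,
\[
T^{-\alpha}X_k(T)\ge-1+T^{-\alpha}\Bigl(\sum_{\cE}a_iL'_i((1-\delta)T)+\sum_{\cI}a_jL_j'(T)\Bigr).
\]
The last term is independent of the event. By Cram\'er's theorem it exceeds $1$ with probability $e^{-kI_{-\delta}+o(k)}$. Hence
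\[
\theta_k\log T\ge1-T^{-\theta_k}=1-\nu Q_T1\ge\PP_\nu(X_k(T)>0)\ge e^{-kI_{-\delta}+o(k)} .
\]
Together with \eqref{up}, this proves \eqref{inh} on letting $\delta\downarrow0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{balance}}]
The constants in this proof depend only on $\alpha$. By Taylor's formula, $\psi(z)\ge z/\Gamma(\alpha)-Cz^2$ for $|z|\le1$. Theorem \ref{lower} with $\lambda=1/\|a\|$ gives the first inequality.

For the second, let $\tilde X=X-\EE X$. For $1\le s\le t\le2$, the independence and stationarity of the increments of $\sigma$ give
\[
\EE(L(t)-L(s))^2=2\int_s^t\EE L(t-r)\,d\,\EE L(r)\le C(t-s)^{1+\alpha}.
\]
The inputs being independent, it follows that $\EE(\tilde X(t)-\tilde X(s))^2\le C\|a\|^2(t-s)^{1+\alpha}$. Also $\EE\tilde X(1)^2\le C\|a\|^2$. Since $1+\alpha>1$, Kolmogorov's chaining bound yields
\[
\EE\sup_{[1,2]}\tilde X^2\le C\|a\|^2 .
\]
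If $\gamma=\gamma(a)<0$, then $\EE X(t)\le-|\gamma|\,\|a\|/\Gamma(1+\alpha)$ on $[1,2]$. By Chebyshev's inequality and \eqref{pT},
\[
2^{-\theta}\ge p(2)\ge1-C/\gamma^2 .
\]
So $\theta\le2C/\gamma^2$ as soon as $\gamma^2\ge2C$.

The two inequalities exclude $\theta=\alpha$ when $|\gamma|$ exceeds a constant depending only on $\alpha$. For identically distributed inputs with unit jumps, $\gamma=(n_+-n_-)/\sqrt n$.
\end{proof}

\end{appendices}

\medskip
\noindent\textbf{Note on Proposition \ref{example}.} Its last sentence is claimed only for two receiving neurons with the same threshold and the same initial ages, as assumed in its proof. No other statement depends on it.

\end{document}
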